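# Learning to Control in Euclidean Space: The Price of Doubling Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Ni and Wang bound the regret of deterministic control in terms of the doubling dimension $d$ of the state-action space, a parameter meant to capture smooth manifolds. We show that doubling spaces are polynomially harder than manifolds, even when distances are Euclidean. Consider nonexpansive dynamics and 1-Lipschitz rewards over $K$ episodes of length $H$. Their algorithm has regret $O(H^2K^{1-1/d})$. We construct Euclidean sets of doubling (Assouad) dimension $d$ on which every algorithm has regret at least $H^{2-8/\sqrt d}K^{1-1/d}$. In contrast, regret $O(H^{3/2+3/(2d)}K^{1-1/d})$ is achievable on subsets of $[0,1]^d$ and, for large $K$, on smooth $d$-dimensional manifolds. Learning therefore takes about $H^{d/2}$ episodes in flat space and about $H^d$ episodes in a doubling space.

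## 1 Introduction

An agent that controls an unknown continuous system must generalize from the states it has visited to nearby ones. Yang, Ni and Wang [14] do this for deterministic systems with an optimistic nearest-neighbor rule. Their regret bound depends on the horizon $H$, a Lipschitz constant $L$ of the optimal Q-function, and the doubling dimension $d$ of the state-action space. Their motivating example is a low-dimensional manifold of images.

The constant $L$ hides a second dependence on the horizon. If the dynamics neither expand nor contract distances, an error in the state can persist for a whole episode, and $L$ is of order $H$. The number of episodes needed by the nearest-neighbor analysis then grows like $H^d$. The lower bound in [14] uses a discrete metric and does not show whether this growth is necessary.

We settle the question for Euclidean distances, up to terms in the exponent that vanish as $d$ grows. The worst-case minimax regret is $K^{1-1/d}$ times the following factors.

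| State-action space | Lower bound | Upper bound |
|---|---|---|
| Euclidean set of doubling dimension $d$ | $H^{2-8/\sqrt d}$ | $H^2$ |
| Subset of $[0,1]^d$ | $H^{3/2-3/(2d)}$ | $H^{3/2+3/(2d)}$ |

The main result is the first lower bound. It shows that the horizon dependence of the nearest-neighbor algorithm is essentially optimal on doubling spaces, even if the learner knows the space and the reward. The second upper bound extends to smooth manifolds, so no manifold can witness this. Replacing "manifold" by "doubling space" has the same effect on the horizon dependence as doubling the dimension.

The hard space is a bundle of nearly $H^d$ congruent curves. Any two may come very close, but the vectors joining them at different positions are always positively correlated. We obtain this from polynomial codes whose evaluation points change along the curves, at a different rate on each scale.

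## 2 Related Literature

Stochastic episodic problems on metric spaces have been studied in [12, 11, 2]. Their regret is of order $K^{(d+1)/(d+2)}$, and the lower bounds rely on noise. For a single noiseless step, the optimal order is $K^{1-1/d}$ [5, 9]. Wen and Van Roy [13] treat deterministic systems through the eluder dimension of a class containing the optimal Q-function.

Asadi, Misra and Littman [1] bound the compounding of one-step errors in Lipschitz models; see also [4]. For nonexpansive dynamics their bound grows linearly in time, and it is tight for a model with a given one-step error. This does not give a lower bound for learning, because the learner need not use such a model.

The closest works are [14] and its extension by Shen and Yang [10] to bi-Lipschitz images of a low-dimensional space. Both prove regret $O(H(DLK)^{d/(d+1)})$, where $D$ is the diameter, and both use the geometry only through covering numbers. Our results show that covering numbers do not determine the minimax regret. A recent preprint [8] separates doubling subsets of Hilbert space from finite-dimensional sets in terms of bi-Lipschitz embeddings. We do not use it.

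Several of our tools are classical. The lower bound uses Reed–Solomon interpolation, hashing modulo a random prime, and the Gilbert–Varshamov argument. The upper bound uses the double envelope of Lasry and Lions [6] and the midpoint parametrization of Minty [7]. Its square-root gain has the same origin as the Crandall–Lions rate for Hamilton–Jacobi equations [3].

## 3 Problem Formulation

### 3.1 Deterministic Nonexpansive MDP

Let $\mathcal S$ and $\mathcal A$ be compact subsets of Euclidean spaces of any dimensions. Give $\mathcal X=\mathcal S\times\mathcal A$ the Euclidean norm. A system consists of an initial state $s_0$, a transition map $f:\mathcal X\to\mathcal S$ and a reward $r:\mathcal X\to[0,1]$.

**Assumption 1.** Both $f$ and $r$ are 1-Lipschitz.

The optimal values are given by $V^*_{H+1}=0$ and
$$Q_h^*(x)=r(x)+V^*_{h+1}(f(x)),\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$
By induction, $Q_h^*$ is Lipschitz with constant $L_h:=H-h+1$. The assumptions of [14] thus hold with Lipschitz constants $H$ for the Q-functions and $1$ for the dynamics.

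We call $\mathcal X$ *$(d,C_0)$-doubling* if its diameter is at most $C_0$ and, for all $0<\rho\le R$, every ball of radius $R$ is covered by $C_0(R/\rho)^d$ balls of radius $\rho$. This is Assouad's form of the doubling dimension. The definition in [14], covering by $2^d$ balls of half the radius, implies this covering bound with constant $2^d$, and the bound is all that its proofs use. We allow any constant independent of $H$ and $K$. Throughout, $d\ge2$ is an integer, and implicit constants may depend on $d$ and $C_0$.

### 3.2 Episodic Reinforcement Learning and Regret

The learner knows $\mathcal X$, $H$ and $K$, and may randomize. Each episode starts at $s_0$. At stage $h$ of episode $k$, the learner visits a pair $x_h^k=(s_h^k,a_h^k)$ and observes $r(x_h^k)$ and $s^k_{h+1}=f(x_h^k)$. Its regret is
$$\mathrm{Regret}(K)=\mathbb E\Big[KV_1^*(s_0)-\sum_{k=1}^K\sum_{h=1}^Hr(x_h^k)\Big].$$
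We write $\mathcal R(\mathcal X,H,K)$ for the minimax regret over all systems on $\mathcal X$ that satisfy Assumption 1.

## 4 The Basic Case of an Arbitrary Doubling Space

We first record what the algorithm of [14] achieves. For $k\ge2$, let $B^k$ be the set of pairs visited before episode $k$, and put $\rho_k=\max_h\operatorname{dist}(x_h^k,B^k)$.

**Lemma 1.** *If $\mathcal X$ is $(d,C_0)$-doubling, then $\sum_{k\in I}\rho_k=O(|I|^{1-1/d})$ for every $I\subset\{2,\dots,K\}$.*

*Proof.* From each episode with $\rho_k\ge t$, take a point attaining $\rho_k$. These points are $t$-separated, so there are $O(t^{-d})$ of them. Hence the $i$-th largest $\rho_k$ is $O(i^{-1/d})$. Sum over $i\le|I|$. ∎

**Proposition 2.** *On a $(d,C_0)$-doubling space, the nearest-neighbor algorithm of [14] has regret $O(H^2K^{1-1/d})$.*

*Proof.* The proof of [14, Theorem 3] bounds the regret of episode $k\ge2$ by $O(L)\sum_h\operatorname{dist}(x_h^k,B^k)$, where $L=O(H)$ in our setting. Apply Lemma 1. ∎

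This already improves the exponent $d/(d+1)$ of [14, Theorem 4] to the exponent $(d-1)/d$ announced in that paper's abstract. The factor $H^2$ remains.

## 5 Policy Exploration in Flat Space

When $\mathcal X$ lies in $\mathbb R^d$, it pays to use paraboloids in addition to the cones of the nearest-neighbor rule. Fix $\epsilon>0$ and let $\omega(t)=2t^2/\epsilon$.

**Algorithm 1.** Play the first episode arbitrarily. Before episode $k\ge2$, set $V^k_{H+1}=0$ and compute, for $h=H,\dots,1$,
$$\begin{aligned}
Y_h^k(x)&=r(x)+\epsilon+V_{h+1}^k(f(x)),\\
\Phi_h^k(y)&=\min_{x\in B^k}\big[Y_h^k(x)+L_h\min\{\omega(\|x-y\|),\|x-y\|\}\big],\\
Q_h^k(x)&=\max_{y\in\mathcal X}\big[\Phi_h^k(y)-L_h\,\omega(\|x-y\|)\big],\\
V_h^k(s)&=\max_aQ_h^k(s,a).
\end{aligned}$$
Then act greedily with respect to $Q_h^k$.

The algorithm evaluates $Y_h^k$ only on $B^k$, where $f$ and $r$ are known. The next lemma is proved in the appendix.

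**Lemma 3 (Optimism and regularity).** *On $\mathcal X$ the following hold.*

1. *$Q_h^*\le\Phi_h^k\le Q_h^k$, and all the estimates are nonincreasing in $k$.*
2. *Every maximizer $y$ in the definition of $Q_h^k(x)$ satisfies $\|x-y\|\le\epsilon$.*
3. *$Q_h^k(x)-Y_h^k(x)\le12H\operatorname{dist}(x,B^k)$.*

## 6 Regret Analysis

### 6.1 Main Results

**Theorem 4 (Lower Bound for Doubling Spaces).** *For every $d\ge144$ there are $C_0$ and $H_0$ with the following property. For all $H\ge H_0$ and $K\ge H^d$, there is a finite $(d,C_0)$-doubling Euclidean set $\mathcal X=\mathcal S\times\mathcal A$ such that*
$$\mathcal R(\mathcal X,H,K)\ge H^{2-8/\sqrt d}\,K^{1-1/d}.$$

**Theorem 5 (Regret for Flat Spaces and Manifolds).** *Let $\mathcal X\subset[0,1]^d$. With $\epsilon=\sqrt H\,(H^{3/2}/K)^{1/d}$, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)=O\big(H^{3/2+3/(2d)}K^{1-1/d}\big).$$
*The same bound holds for $K\ge H^{d+3/2}$ if $\mathcal X$ lies in a fixed compact $d$-dimensional $C^2$ submanifold of a Euclidean space. The constant then depends on the manifold.*

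For $d\ge300$, the two bounds differ by a positive power of $H$. This power tends to $1/2$ as $d$ grows.

### 6.2 Proofs of the Main Theorems

We prove Theorem 4 here and Theorem 5 in the appendix. A hard state will consist of a height $u$ and a word $w$. The reward grows with the height, and the learner climbs one step each time it submits a secret word. The following geometry makes climbing nonexpansive.

**Definition.** Let $W\neq\{0\}$ be a finite vector space over $\mathbb F_2$. A *ladder* is a map $\Gamma$ from $\{0,\dots,n\}\times W$ into a Euclidean space for which there are functions $\psi,\sigma$ and a number $\kappa>0$ satisfying:

- **(L1)** $\|\Gamma(u,w)-\Gamma(u',w')\|^2=\psi(|u-u'|)+\sigma(u,u',w-w')$, and $\sigma(u,u',0)=0$.
- **(L2)** $0\le\psi(t+1)-\psi(t)\le\sigma(u,u',v)$ whenever $v\ne0$ and $t=|u-u'|$.
- **(L3)** $\psi(t)\ge\kappa^2t^2$, and the image of $\Gamma$ has diameter at most $3\kappa n$.

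**Lemma 6 (From ladders to regret).** *Let $\Gamma$ be a ladder with $|W|=2^m$, and let $J$ be a positive integer. Suppose that*
$$(m+1)n\le H/2,\qquad J^d\ge2m,\qquad |W|J^d\ge4HK.$$
*Let $\mathcal S$ be the image of $\Gamma$ scaled by $1/(3\kappa nJ)$, and let $\mathcal A=\{1/J,2/J,\dots,1\}^d$. Then $\mathcal R(\mathcal S\times\mathcal A,H,K)\ge HK/(12J)$.*

*Proof.* The map $\Gamma$ is injective, so we identify states with pairs $(u,w)$. The initial state is $(0,0)$. The reward is $u/(3nJ)$, which is 1-Lipschitz by (L3).

Fix a basis of $W$. Let $m$ of the actions add the respective basis vectors to the word. Call all other actions *tests*. A test sends $(u,w)$ to $(u,0)$, with one exception: for a secret test $a^*$ and a secret word $w^*$,
$$f\big((u,w^*),a^*\big)=(\min\{u+1,n\},0).$$

We check that $f$ is 1-Lipschitz. Distinct actions are at distance at least $1/J\ge\operatorname{diam}\mathcal S$, so it suffices to compare two states under the same action. Adding a basis vector is an isometry by (L1). A test removes the term $\sigma\ge0$. It can increase the difference of heights only if exactly one of the two words is $w^*$, and then only by one. In that case the words differ, and (L2) shows that the removed term pays for the increase.

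Choose $(a^*,w^*)$ uniformly. There are at least $|W|J^d/2\ge2HK$ choices. Until the learner tries the secret pair, its history is the same as in the system with no exception, where it tries at most $HK$ pairs. So with probability at least $1/2$ it never tries the secret pair and earns nothing.

An agent that knows the secret reaches height $n$ within $(m+1)n\le H/2$ steps. Hence $V_1^*(s_0)\ge H/(6J)$. Since no episode has negative regret, the claim follows. ∎

By (L1),
$$\sigma(u,u',w-w')=\big\langle\Gamma(u,w)-\Gamma(u,w'),\ \Gamma(u',w)-\Gamma(u',w')\big\rangle .$$
If the curves $\Gamma(\cdot,w)$ are parallel segments, (L2) forces them to be about $\kappa\sqrt n$ apart. Only about $n^{(d-1)/2}$ such segments fit in dimension $d$. Bending the curves nearly squares this number.

**Proposition 7.** *Let $d\ge144$ and $\ell=\lfloor\sqrt d/2\rfloor$. For every sufficiently large integer $N$, there is a ladder with $n=2^{(\ell+3)N}$ and*
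$$n^{d-8\sqrt d+2}\le|W|\le n^d.$$
*In its image, every ball of radius $R$ is covered by $O((R/\rho)^d)$ balls of radius $\rho\le R$, uniformly in $N$.*

We prove this through four lemmas. All constants below depend only on $d$.

**Words and blocks.** Let $\mathbb F$ be the field with $q=2^{d-1}$ elements. Since $d\ge4\ell^2$ and $\ell\ge6$,
$$q\ge3\ell^2\,2^{\ell(2\ell+9)}.\tag{1}$$
Fix disjoint subsets $Z_0,\dots,Z_{\ell-1}$ of $\mathbb F$, each of size at least $q/(2\ell)$. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ of degree less than $\ell$. Write $\mathrm{ev}_z$ for evaluation at $z$. Evaluations at any $\ell$ distinct points form a basis of the dual space $\mathcal P^*$.

Words will be tuples $w=(w_0,\dots,w_{N-1})\in\mathcal P^N$. We call $c\in\{0,\dots,N-1\}$ a *copy* and $i\in\{0,\dots,\ell-1\}$ a *level*. Put
$$b=2^N,\qquad n=b^{\ell+3},\qquad\kappa=b^{-11/4},\qquad\tau_i=b^{i+4},\qquad D_i=4N\tau_i .$$
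For each $(c,i)$, partition the integers into the blocks
$$\big[\,4c\tau_i+jD_i,\ 4c\tau_i+(j+1)D_i\,\big),\qquad j\in\mathbb Z.$$
We will color these blocks with elements of $Z_i$. Let $z_{c,i}(u)$ be the color of the block containing $u$. Call copy $c$ *good for $(u,u')$* if $z_{c,i}(u)\ne z_{c,i}(u')$ at every level $i$ with $D_i\le|u-u'|$.

**Lemma 8 (Colors and code).** *There are colorings, each periodic in $j$ with period at most $N^3$, and an $\mathbb F_2$-subspace $W\subset\mathcal P^N$ of the size stated in Proposition 7, with the following property. For all $u,u'\in\{0,\dots,n\}$ and all nonzero $v\in W$, some copy $c$ that is good for $(u,u')$ has $v_c\ne0$.*

*Proof.* Independently for each $(c,i)$, choose $p$ uniformly among the first $N^2$ primes, so that $p\le N^3$ for large $N$. Color block $j$ by applying a uniformly random map $\mathbb Z/p\to Z_i$ to $j$.

If $D_i\le|u-u'|$, the block indices of $u$ and $u'$ differ by a nonzero integer of size at most $n$. This integer has at most $(\ell+3)N$ prime factors. The two colors therefore agree with probability at most $(\ell+3)/N+2\ell/q\le3\ell/q$.

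So each copy fails to be good with probability at most $3\ell^2/q$, independently of the others. By (1), more than $N/\ell$ copies fail with probability at most
$$2^N(3\ell^2/q)^{N/\ell}\le2^{-(2\ell+8)N}<(n+1)^{-2}.$$
Fix colorings for which at most $N/\ell$ copies fail for every pair $(u,u')$.

Let $\mathcal B$ consist of the $v\in\mathcal P^N$ that vanish on all good copies of some pair. Then $0\in\mathcal B$ and $|\mathcal B|\le(n+1)^2q^N$. Take a maximal $\mathbb F_2$-subspace $W$ with $W\cap\mathcal B=\{0\}$. Maximality gives $W+\mathcal B=\mathcal P^N$, so
$$|W|\ge\frac{q^{(\ell-1)N}}{(n+1)^2}\ge\tfrac14\,n^{(d-1)(\ell-1)/(\ell+3)-2}.$$
Since $\ell+3\ge\sqrt d/2+2$ and $\sqrt d\ge12$, the exponent is at least
$$d-3-\frac{8d}{\sqrt d+4}\ge d-8\sqrt d+21.$$
Finally, $|W|\le q^{\ell N}\le n^d$. ∎

**Amplitudes.** At height $u$, the colors of copy $c$ define nested subspaces
$$E_{c,i}(u)=\operatorname{span}\{\mathrm{ev}_{z_{c,j}(u)}:j\ge i\},\qquad E_{c,0}(u)=\mathcal P^*.$$
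We want each functional in $E_{c,i}(u)$ to be visible at scale $2^cb^i$, with gradual changes between blocks.

Let $\pi_{c,i,z}(u)$ be the fraction of integers $u'\in[u-\tau_i,u+\tau_i]$ with $z_{c,i}(u')=z$. For $\chi\in\mathcal P^*$, define
$$\alpha_{c,\chi}(u)=\sum_{i=0}^{\ell-1}2^cb^i\sum_{z_i\in Z_i,\dots,z_{\ell-1}\in Z_{\ell-1}}\mathbf 1\big[\chi\in\operatorname{span}(\mathrm{ev}_{z_i},\dots,\mathrm{ev}_{z_{\ell-1}})\big]\prod_{j\ge i}\pi_{c,j,z_j}(u).$$
At least half of each averaging window lies in the block of $u$. Therefore
$$\alpha_{c,\chi}(u)\ge2^{-\ell}2^cb^i\qquad\text{for all }\chi\in E_{c,i}(u).\tag{2}$$

Condition (L1) requires distances along a curve to depend only on the difference of heights. The amplitudes alone do not have this property. We restore it by adding coordinates that do not depend on the word.

**Lemma 9 (Shift invariance).** *There are a map $g:\{0,\dots,n\}\to\mathbb R^n$ and a function $\psi_0$ such that*
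$$\sum_{c,\chi}\big(\alpha_{c,\chi}(u)-\alpha_{c,\chi}(u')\big)^2+\|g(u)-g(u')\|^2=\psi_0(|u-u'|).$$
*Moreover, $0\le\psi_0(t)\le\kappa^2t^2$ and $|\psi_0(t+1)-\psi_0(t)|\le\kappa^2(2t+1)$.*

*Proof.* For a periodic function $\varphi(u)=\sum_\xi\hat\varphi(\xi)e^{\mathrm i\xi u}$ on $\mathbb Z$, write $\|\varphi\|_*=\sum_\xi|\hat\varphi(\xi)|$ and $\partial\varphi(u)=\varphi(u+1)-\varphi(u)$. The norm $\|\cdot\|_*$ is shift invariant and submultiplicative. By the Dirichlet kernel estimate, the indicator of an interval modulo $P$ has norm $O(\log P)$.

The set $\{u:z_{c,i}(u)=z\}$ is a union of at most $N^3$ intervals modulo some $P\le N^3D_i$. Its indicator $\iota$ therefore has norm $O(N^4)$, and so does the average $\pi_{c,i,z}$. Also,
$$\partial\pi_{c,i,z}(u)=\frac{\iota(u+\tau_i+1)-\iota(u-\tau_i)}{2\tau_i+1}$$
has norm $O(N^4/\tau_i)$. Since $2^cb^i\le b^{-3}\tau_j$ for $j\ge i$, the product rule gives $\|\partial\alpha_{c,\chi}\|_*=O(N^{4\ell}b^{-3})$. For large $N$, it follows that
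$$\sum_{c,\chi}\|\partial\alpha_{c,\chi}\|_*^2\le\kappa^2 .$$

Let $\varphi$ range over the functions $\partial\alpha_{c,\chi}$, and set
$$T(t)=\sum_\varphi\|\varphi\|_*\sum_\xi|\hat\varphi(\xi)|\cos(\xi t).$$
Then $|T(t)|\le\kappa^2$. For any finitely supported real sequence $(\lambda_u)$, Cauchy–Schwarz gives
$$\sum_\varphi\Big(\sum_u\lambda_u\varphi(u)\Big)^2\le\sum_\varphi\|\varphi\|_*\sum_\xi|\hat\varphi(\xi)|\Big|\sum_u\lambda_ue^{\mathrm i\xi u}\Big|^2=\sum_{u,u'}\lambda_u\lambda_{u'}T(u-u').$$
Hence the matrix $T(u-u')-\sum_\varphi\varphi(u)\varphi(u')$, indexed by $0\le u,u'<n$, is positive semidefinite. Write it as the Gram matrix of vectors $g_0,\dots,g_{n-1}\in\mathbb R^n$, and put $g(u)=\sum_{j<u}g_j$.

The claimed identity now holds with $\psi_0(t)=\sum_{0\le j,j'<t}T(j-j')$. The bounds on $\psi_0$ follow because $T$ is positive semidefinite and $|T|\le\kappa^2$. ∎

**The ladder.** Let $(e_z)_{z\in\mathbb F}$ be the standard basis of $\mathbb R^{\mathbb F}$. Define
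$$\Gamma(u,w)=\Big(\kappa u,\ g(u),\ \big(\alpha_{c,\chi}(u)\,e_{\chi(w_c)}\big)_{c,\chi}\Big).$$
Expanding the squared distance gives (L1), with
$$\psi(t)=\kappa^2t^2+\psi_0(t),\qquad\sigma(u,u',v)=2\sum_{(c,\chi):\,\chi(v_c)\ne0}\alpha_{c,\chi}(u)\,\alpha_{c,\chi}(u').\tag{3}$$
By Lemma 9,
$$\kappa^2t^2\le\psi(t)\le2\kappa^2t^2,\qquad0\le\psi(t+1)-\psi(t)\le2\kappa^2(2t+1).\tag{4}$$
Two points at the same height are at distance $O(b^\ell)$, while $\kappa n=b^{\ell+1/4}$. Together with (4), this proves (L3) for large $N$.

**Lemma 10 (A common functional).** *The map $\Gamma$ satisfies (L2).*

*Proof.* Fix $u,u'$ and a nonzero $v\in W$, and let $t=|u-u'|$. Let $j$ be the largest level with $D_j\le t$, or $j=-1$ if there is none. Since $D_{\ell-1}>n$, we have $j\le\ell-2$ and $t<D_{j+1}$. By (4),
$$\psi(t+1)-\psi(t)\le4\kappa^2D_{j+1}=16N\,b^{j-1/2}.\tag{5}$$

By Lemma 8, there is a good copy $c$ with $v_c\neq0$. Write $z_0,\dots,z_{\ell-1}$ for its colors at $u$, and $z'_0,\dots,z'_{\ell-1}$ for its colors at $u'$. Let $i$ be the largest level with $v_c(z_i)\ne0$. It exists because $\deg v_c<\ell$. We claim that there are a level $i'$ and a functional $\chi$ with
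$$\chi\in E_{c,i}(u)\cap E_{c,i'}(u'),\qquad\chi(v_c)\ne0,\qquad i+i'\ge j .$$

If $i>j$, take $\chi=\mathrm{ev}_{z_i}$ and $i'=0$.

If $i\le j$, take $i'=j-i$. Consider the $\ell$ points
$$z_{i+1},\dots,z_j,\quad z'_{j-i},\dots,z'_{\ell-1}.$$
They are distinct, because the sets $Z_0,\dots,Z_{\ell-1}$ are disjoint and $c$ is good. Their evaluations therefore span $\mathcal P^*$. Write $\mathrm{ev}_{z_i}=\chi_0+\chi$, with $\chi_0\in\operatorname{span}(\mathrm{ev}_{z_{i+1}},\dots,\mathrm{ev}_{z_j})$ and $\chi\in E_{c,j-i}(u')$. Then $\chi=\mathrm{ev}_{z_i}-\chi_0$ also lies in $E_{c,i}(u)$. By the choice of $i$, we have $\chi(v_c)=v_c(z_i)\ne0$. This proves the claim.

Now (2) and (3) give $\sigma(u,u',v)\ge2\cdot4^{-\ell}b^j$. For large $N$, this exceeds the right side of (5). ∎

**Lemma 11 (Dimension).** *In the image of $\Gamma$, every ball of radius $R$ is covered by $O((R/\rho)^d)$ balls of radius $\rho\le R$.*

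*Proof.* First fix a height $u$. Call copy $c$ *settled* if, at every level $i$, the window $[u-\tau_i,u+\tau_i]$ lies in one block. At level $i$, the block boundaries of different copies are distinct multiples of $4\tau_i$. So at most $\ell$ copies are unsettled. Split $W$ into at most $q^{\ell^2}$ classes according to the values of these copies.

For a settled copy $c$, call $w_c(z_{c,i}(u))$ the *symbol of weight* $2^cb^i=2^{c+Ni}$. Each power of two is the weight of at most one symbol. For such a copy,
$$\alpha_{c,\chi}(u)=\sum_{i:\,\chi\in E_{c,i}(u)}2^cb^i .$$

Let $v$ be the difference of two words in one class. If $v_c\ne0$, let $i$ be the largest level at which its symbol is nonzero. Every $\chi$ with $\chi(v_c)\ne0$ lies outside $E_{c,i'}(u)$ for $i'>i$, so its amplitude is at most $2\cdot2^cb^i$. Evaluation at $z_{c,i}(u)$ is one such $\chi$, and its amplitude is at least $2^cb^i$. Summing a geometric series in (3), we find that the distance between the two points is within a constant factor of the largest weight at which their symbols differ.

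Consider a set of diameter $O(R)$ at height $u$. Fix the class and the $\log_2(R/\rho)+O(1)$ symbols whose weights lie between a small multiple of $\rho$ and a large multiple of $R$. This splits the set into
$$O\big(q^{\log_2(R/\rho)}\big)=O\big((R/\rho)^{d-1}\big)$$
pieces of diameter at most $\rho/2$.

Finally, a ball of radius $R$ meets at most $2R/\kappa+1$ consecutive heights. Divide them into $O(R/\rho)$ runs, within each of which heights differ by at most $\rho/(4\kappa)$. Move each point to the first height of its run, keeping its word. By (4), it moves less than $\rho/2$. Applying the preceding bound to each run proves the lemma. ∎

This completes the proof of Proposition 7.

*Proof of Theorem 4.* Take the largest $N$ for which $(d\log_2n+1)n\le H/2$. Then $n=\Omega(H/\log H)$. For large $H$, Proposition 7 gives a ladder with
$$H^{d-8\sqrt d+3/2}\le|W|\le H^d.\tag{6}$$
Let $J=\lceil(4HK/|W|)^{1/d}\rceil$. Since $K\ge H^d$, we have $J^d\ge4H\ge2\log_2|W|$. Lemma 6 applies and gives
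$$\mathcal R(\mathcal X,H,K)\ge\frac{HK}{12J}=\Omega\big(H^{2-8/\sqrt d+1/(2d)}K^{1-1/d}\big).$$
This is at least the stated bound for large $H$.

It remains to check that $\mathcal X=\mathcal S\times\mathcal A$ is doubling, uniformly in $J$. Its diameter is $O(1)$, and $\operatorname{diam}\mathcal S\le1/J$. Consider a ball of radius $R$.

- If $R<1/J$, the ball contains only one action, and Lemma 11 applies.
- If $R\ge1/J$ and $\rho\le2/J$, it contains $O((RJ)^d)$ actions. Each corresponding copy of $\mathcal S$ is covered by $O((J\rho)^{-d})$ balls of radius $\rho$.
- If $\rho>2/J$, it suffices to cover its actions at radius $\rho/2$.

Each case uses $O((R/\rho)^d)$ balls. ∎

### 6.3 Optimality

Proposition 2 matches Theorem 4 up to a factor $H^{8/\sqrt d}$. The next result, proved in the appendix, matches Theorem 5 up to a factor $H^{3/d}$.

**Theorem 12 (Lower Bound for Flat Spaces).** *For $H\ge3$ and $K\ge H^{d/2}$, there is a compact set $\mathcal X=\mathcal S\times\mathcal A\subset[0,1]^d$ with*
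$$\mathcal R(\mathcal X,H,K)=\Omega\big(H^{3/2-3/(2d)}K^{1-1/d}\big).$$

## 7 Examples and Extensions

### 7.1 Number of Episodes

Suppose we want the average regret per step to be at most $\eta$. By Theorem 5, $O(H^{(d+3)/2}\eta^{-d})$ episodes suffice on subsets of $[0,1]^d$. By Proposition 2, $O(H^d\eta^{-d})$ episodes suffice on doubling spaces.

For the converse, let $d\ge144$, let $H$ be large, and let $\eta$ be at most a small multiple of $(\log H)^{-1/d}$. Apply Lemma 6 with $J=\lfloor1/(13\eta)\rfloor$ and the ladder in (6). The regret exceeds $\eta HK$ for all $K\le|W|J^d/(4H)$. Hence some doubling Euclidean space requires
$$\Omega\big(H^{d-8\sqrt d}\,\eta^{-d}\big)$$
episodes.

### 7.2 Known Rewards and Simulators

All systems in Lemma 6 have the same reward, so knowing it does not help. A simulator that returns $f$ at any requested state-action pair does not help either, since each query examines at most one candidate $(a^*,w^*)$. The lower bound therefore holds whenever the total number of queries and control steps is at most $|W|J^d/4$.

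## 8 Conclusion

For nonexpansive deterministic systems with Euclidean distances, the horizon exponent of the minimax regret tends to $2$ on doubling spaces and to $3/2$ on flat spaces as the dimension grows. The nearest-neighbor algorithm of [14] is thus nearly optimal on doubling spaces, while its guarantee can be improved polynomially on the manifolds that motivate it. The exact exponents for fixed $d$ remain open, as does the smallest $d$ for which the two classes separate.

## Appendix A: Missing Proofs

*Proof of Lemma 3.* (1) Monotonicity follows by backward induction on $h$, since $B^k$ grows. Taking $y=x$ gives $\Phi_h^k\le Q_h^k$.

We prove $\Phi_h^k\ge Q_h^*$ by backward induction as well. Let $x,y\in\mathcal X$ and $t=\|x-y\|$. If $a$ is optimal at $f(y)$ at stage $h+1$, then
$$V_{h+1}^k(f(x))\ge\Phi_{h+1}^k(f(y),a)-L_{h+1}\omega(t)\ge V_{h+1}^*(f(y))-L_{h+1}\omega(t).$$
For $h=H$, the outer inequality is trivial. Since $t\le\epsilon+\omega(t)$, we also have $r(x)+\epsilon\ge r(y)-\omega(t)$. Adding the two gives $Y_h^k(x)+L_h\omega(t)\ge Q_h^*(y)$. In particular $Y_h^k(x)\ge Q_h^*(x)$, so $Y_h^k(x)+L_ht\ge Q_h^*(y)$. Thus $\Phi_h^k(y)\ge Q_h^*(y)$.

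(2) Drop the indices $h,k$ from the estimates. Since $t-\epsilon\le\min\{\omega(t),t\}\le t$,
$$\Phi(y)\le\Phi(x)+L_h(\|x-y\|+\epsilon).\tag{7}$$
A maximizer at distance $t$ does at least as well as $y=x$. Hence $\omega(t)\le t+\epsilon$, which forces $t\le\epsilon$.

(3) Let $y$ be a maximizer for $x$, and let $x'\in\mathcal X$ be at distance $s$ from $x$. If $s\le\epsilon$, using the same $y$ for $x'$ gives
$$Q(x)-Q(x')\le L_h[\omega(\epsilon+s)-\omega(\epsilon)]\le6L_hs.$$
If $s>\epsilon$, then (7) gives
$$Q(x)\le\Phi(y)\le\Phi(x')+L_h(s+2\epsilon)\le Q(x')+3L_hs.$$
So $Q_h^k$ is $6L_h$-Lipschitz for every $h$, and consequently so is $Y_h^k$. Since $Q_h^k\le Y_h^k$ on $B^k$, the claim follows. ∎

*Proof of Theorem 5.* We may assume $K\ge H^{3/2}$, since otherwise the trivial bound $HK$ suffices. Put $\delta=\epsilon/\sqrt H\le1$.

Consider the midpoints of pairs in $\mathcal X$ at distance at most $\epsilon$. They admit a $\delta$-net $\mathcal N$ of size $O(\delta^{-d})$. This is clear in the cube. On a compact $C^2$ manifold, these midpoints lie within $O(\epsilon^2)$ of the manifold, and $\epsilon^2\le\delta$ when $K\ge H^{d+3/2}$.

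For $k\ge2$, let $\Delta_h^k=Q_h^k(x_h^k)-Y_h^k(x_h^k)$. Greedy play gives
$$Q_h^k(x_h^k)-\sum_{j\ge h}r(x_j^k)=\sum_{j\ge h}(\epsilon+\Delta_j^k).$$
By Lemma 3, this has two consequences:
$$\mathrm{Regret}(K)\le H+\epsilon HK+\sum_h\sum_{k\ge2}\Delta_h^k,\qquad Q_h^k(x_h^k)-Q_h^*(x_h^k)\le H\epsilon+12H^2\rho_k.\tag{8}$$

Fix $h$, and let $\beta=2L_h/\epsilon$. For $z\in\mathcal N$, define the potential
$$M^k(z)=\max_{y\in\mathcal X}\big[\Phi_h^k(y)-2\beta\|z-y\|^2\big],$$
which is nonincreasing in $k$. In episode $k$, let $x=x_h^k$ and let $y$ be a maximizer for $Q_h^k(x)$. Charge the episode to a point $z\in\mathcal N$ within $\delta$ of $(x+y)/2$. Then
$$M^k(z)\ge Q_h^k(x)+\beta\|x-y\|^2-2\beta\|z-y\|^2 .$$

After the episode, $x$ is in the buffer. So for every $y'\in\mathcal X$,
$$\Phi_h^{k+1}(y')\le Y_h^k(x)+\beta\|x-y'\|^2\le Y_h^k(x)+2\beta\|z-x\|^2+2\beta\|z-y'\|^2 .$$
It follows that
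$$M^{k+1}(z)\le Y_h^k(x)+2\beta\|z-x\|^2.\tag{9}$$
Subtracting and using the parallelogram law,
$$\Delta_h^k\le M^k(z)-M^{k+1}(z)+4\beta\delta^2\le M^k(z)-M^{k+1}(z)+8\epsilon.\tag{10}$$

Suppose $n_z\ge1$ episodes are charged to $z$. Let $k(z)$ be the first, and let $x=x_h^{k(z)}$. Lemma 3 gives $\|z-x\|\le3\epsilon/2$ and $M^{K+1}(z)\ge Q_h^*(x)-2\beta\|z-x\|^2$. Sum (10) over the later episodes charged to $z$, and use (9) and (8) for the first. This yields
$$\begin{aligned}\sum_{k\text{ charged to }z}\Delta_h^k&\le Q_h^{k(z)}(x)-Q_h^*(x)+18H\epsilon+8\epsilon n_z\\&\le19H\epsilon+12H^2\rho_{k(z)}+8\epsilon n_z .\end{aligned}$$

The episodes $k(z)$ are distinct. Summing over $z$ with Lemma 1, and then over $h$, gives
$$\mathrm{Regret}(K)=O\big(H+\epsilon HK+H^2\epsilon\,\delta^{-d}+H^3\delta^{1-d}\big).$$
Since $\delta^{-d}=K/H^{3/2}$, every term is $O(H^{3/2}\delta K)$, which is the stated bound. ∎

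*Proof of Theorem 12.* Let $m=\lceil(4HK/H^{(d-1)/2})^{1/d}\rceil$, $\epsilon=1/(4m)$ and $\delta=\epsilon/\sqrt H$. Define
$$\mathcal S=\bigcup_{j=0}^{m-1}[2j\epsilon,(2j+1)\epsilon],\qquad\mathcal A=\Big(\bigcup_{j=0}^{m-1}[4j\epsilon,(4j+1)\epsilon]\Big)\times[0,1]^{d-2}.$$
For a state $s$ or a first action coordinate $a_1$, write $[\,\cdot\,]$ for the left endpoint of its interval. Let $s_0=0$ and $r(s,a)=s-[s]$.

The secret consists of a left endpoint $s^*$ of $\mathcal S$ and a point $a^*$ of a $2\delta$-separated grid in $\mathcal A$. The grid can be chosen with at least $(2\delta)^{1-d}/4$ points. So there are at least $m^dH^{(d-1)/2}/2\ge2HK$ secrets. Set
$$f(s,a)=\frac{[a_1]}2+\min\Big\{\epsilon,\ \sqrt{1-\tfrac1H}\,(s-[s])+\frac{\mathbf 1\{[s]=s^*\}}{\sqrt H}\big(\delta-\|a-a^*\|\big)_+\Big\}.$$

We check Assumption 1. The reward is 1-Lipschitz because the intervals of $\mathcal S$ have length $\epsilon$ and are $\epsilon$ apart. For $f$, compare two inputs.

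- If their first action coordinates lie $j\ge1$ intervals apart, the outputs differ by at most $(2j+1)\epsilon$. The inputs differ by at least $(4j-1)\epsilon$.
- If only their state intervals differ, the outputs differ by at most $\epsilon$. The inputs differ by at least $\epsilon$.
- If both intervals agree, Cauchy–Schwarz applies, since $(1-1/H)+1/H=1$.

Each step examines at most one secret. As in Lemma 6, the learner earns nothing with probability at least $1/2$ under a uniformly random secret.

An informed agent moves to the interval of $s^*$ at odd stages and plays $a^*$ at even stages. Each play of $a^*$ adds $\epsilon/H$ to $s-[s]$. At least half of this amount survives to the end of the episode, because $(1-1/H)^{H/2}\ge1/2$. The cap $\epsilon$ never binds within $H$ steps. Hence $V_1^*(s_0)=\Omega(H\epsilon)$, and the regret is
$$\Omega(HK/m)=\Omega\big(H^{3/2-3/(2d)}K^{1-1/d}\big).\qquad∎$$
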